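\documentclass[graybox]{svmult}

\usepackage{amsmath}
\usepackage{newtxtext}
\usepackage[varvw]{newtxmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}

\begin{document}

\title*{On the Failure of STFT Phase Retrieval on Power Grids for a Window with Super-Exponential Fourier Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Failure of STFT Phase Retrieval on Power Grids}
\institute{}
\maketitle

\abstract{Guan and Okoudjou proposed to sample the spectrogram on a power grid when the Fourier transform of the window decays like $e^{-a|\xi|^m}$, $m>1$. We show that exponentially more frequencies can be necessary, even if this Fourier transform has no zeros and obeys a matching lower bound. For each $m>1$ and each nondecreasing $\vartheta(T)=o(T^m)$, we construct a Schwartz window of this kind for which phase retrieval fails on $\R\times Y$ for every set $Y$ with $O(e^{\vartheta(T)})$ points in $[-T,T]$. For $m=2$ the window can be an arbitrarily small perturbation of the Gaussian. The rate is sharp: for the same window, the frequencies $\pm\tau(\log k)^{1/m}$ and a sufficiently fine power grid in time determine every signal in $L^2(\R)$ up to a global phase.}

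\section{Introduction}
\label{sec:1}

In phase retrieval one tries to identify a signal from the moduli of linear measurements. In ptychography and in audio processing these measurements are values of the short-time Fourier transform (STFT)
$$V_gf(x,y)=\int_\R f(t)\overline{g(t-x)}e^{-2\pi\ii yt}\,dt,\qquad (x,y)\in\R^2,$$
of a signal $f\in L^2(\R)$ with respect to a window $g\in L^2(\R)$. Given $g$, we call $\Lambda\subset\R^2$ a \emph{uniqueness set} for a class of signals if any two members $f,h$ of the class with $|V_gf|=|V_gh|$ on $\Lambda$ differ by a unimodular constant. The class is $L^2(\R)$ unless another one is named. We refer to the lines $\R\times\{y\}$ as \emph{rows}.

Lattices are never uniqueness sets. This was shown by Alaifari and Wellershoff \cite{AW} for the Gaussian, and by Grohs and Liehr \cite{GL1} for all windows. On the other hand, fine square-root lattices are uniqueness sets for windows with Gaussian decay in both time and frequency \cite{GL2}. Much more is known for the Gaussian $e^{-\pi t^2}$ itself. Three rows with incommensurable distances suffice \cite{W}. Chen, Lu and Sun \cite{CLS} proved that $\{\pm\tau_1n^\nu\}_{n\ge0}\times\{\pm\tau_2k^\nu\}_{k\ge0}$ with $0<\nu<1$ is a uniqueness set, unless $\nu=1/2$ and $\tau_1^2,\tau_2^2$ are integer multiples of a common number larger than $1$. There are uniqueness sets of finite density \cite{GLR}, and even uniformly discrete ones, for the Gaussian and its products with polynomials \cite{DGLT}.

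Guan and Okoudjou \cite{GO} considered windows subject only to a condition on the Fourier side, $|\hat g(\xi)|\le Ce^{-a|\xi|^m}$ with $a,m>1$. Put $\rho=m/(m-1)$. Their Theorem~1 asserts that
\begin{equation}\label{GOgrid}
\{\pm\tau_1n^{1/\rho}:n\in\N\}\times\{\pm\tau_2k^{1/m}:k\in\N\}
\end{equation}
is a uniqueness set when $\tau_1,\tau_2$ are small. Some further hypothesis is needed here. If $\hat g$ has compact support, then it is well known that even the full spectrogram does not determine the signal; see \cite[Section 1.2]{DJLT} and apply the Fourier transform. (The argument in \cite{GO} infers decay of $g$ from decay of $\hat g$ through Corollary~1 of that paper, and this step is not valid.) The natural remedy is to require that $\hat g$ have no zeros and satisfy a matching lower bound. Then the full spectrogram determines the signal, and so does a single row of $V_gf$ if the phases are kept.

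We show that this remedy does not work, and we find the number of rows that such windows can require. Our starting point is any window of the following kind.

\begin{definition}\label{regular}
Let $a>0$ and $m>1$. A Schwartz function $g_0$ is \emph{$(a,m)$-regular} if $\hat g_0$ extends to an entire function such that
\begin{enumerate}
\item $|\hat g_0(\xi+\ii\eta)|\le Ce^{-c|\xi|^m+C|\eta|^m}$ for some $c,C>0$;
\item in some strip $|\eta|\le\sigma$, the function $\hat g_0$ has no zeros and $\log|\hat g_0(\xi+\ii\eta)|=-(a+o(1))|\xi|^m$ uniformly as $|\xi|\to\infty$.
\end{enumerate}
\end{definition}

The Gaussian is $(\pi,2)$-regular, and regular windows exist for all $a$ and $m$ (Lemma~\ref{existence}). We write $N_Y(T)=\#(Y\cap[-T,T])$. Let $\cE_m$ denote the space of Schwartz functions $f$ with $|\hat f(\xi)|\le Ce^{-c|\xi|^m}$ for some $c,C>0$.

\begin{theorem}\label{Main}
Let $g_0$ be $(a,m)$-regular, let $0<\varepsilon<1/2$, and let $\vartheta\ge0$ be a nondecreasing function with $\vartheta(T)=o(T^m)$. There is a Schwartz window
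\begin{equation}\label{window}
g=g_0+\sum_{j\ge1}c_j\,g_0(\cdot-x_j),\qquad c_j>0,\quad\sum_{j\ge1}c_j<\varepsilon,
\end{equation}
with the following property. For every $Y\subset\R$ with $N_Y(T)=O(e^{\vartheta(T)})$, there are linearly independent $f,h\in\cE_m$ such that
$$|V_gf(x,y)|=|V_gh(x,y)|\qquad\text{for all }x\in\R,\ y\in Y.$$
For each such $Y$, the signals $f$ that occur in these pairs are dense in $L^2(\R)$.
\end{theorem}

The set $Y$ is subject to no arithmetic or separation condition, and one window serves all these sets. By \eqref{window} we have $|\hat g/\hat g_0-1|<\varepsilon$ on $\R$. Taking $\vartheta=\log(1+N_Y)$, we obtain a lower bound. If $Y$ is locally finite and $X\times Y$ is a uniqueness set, even just for $\cE_m$, for all Schwartz windows with $|\hat g/\hat g_0-1|<\varepsilon$, then
\begin{equation}\label{lower}
\limsup_{T\to\infty}\frac{\log N_Y(T)}{T^m}>0.
\end{equation}
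In comparison, the grid \eqref{GOgrid} has $N_Y(T)\asymp T^m$. Our second result shows that \eqref{lower} is the right condition: it is enough to replace $k$ by $\log k$ in \eqref{GOgrid}.

\begin{theorem}\label{Sharp}
Let $g_0$ be $(a,m)$-regular, let $0<\tau_1<(am)^{1/m}/(2\pi)$ and $\tau_2>0$, and put
$$\Lambda_\beta=\{\pm\tau_1n^{1/\rho}:n\in\N\}\times\{\pm\tau_2(\log k)^\beta:k\in\N\}.$$
If $0<\beta\le1/m$, then the following hold.
\begin{enumerate}
\item For the window $g$ constructed in Theorem~\ref{Main}, $\Lambda_\beta$ is a uniqueness set for $L^2(\R)$.
\item If $\hat g_0>0$ on $\R$, then for every Schwartz window $g$ with $|\hat g/\hat g_0-1|\le1/2$, $\Lambda_\beta$ is a uniqueness set for $\cE_m$.
\end{enumerate}
\end{theorem}

The choice $g_0(t)=e^{-\pi t^2}$ and $\vartheta(T)=T^2/\log(e+T)$ gives the following consequence.

\begin{corollary}\label{Gauss}
For every $\varepsilon>0$ there is a positive Schwartz window $g$ with $|e^{\pi\xi^2}\hat g(\xi)-1|<\varepsilon$ on $\R$ for which no set $\R\times\{\pm\tau k^\nu:k\ge0\}$, with $\tau,\nu>0$, is a uniqueness set. For this window, for $0<\tau_1<(2\pi)^{-1/2}$ and for $\tau_2,\beta>0$, the grid $\{\pm\tau_1\sqrt n\}\times\{\pm\tau_2(\log k)^\beta\}$ is a uniqueness set if and only if $\beta\le1/2$.
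\end{corollary}

Thus the uniqueness theorems of \cite{GL2,W,CLS} quoted above do not survive small relative perturbations of the Fourier transform of the Gaussian. The closest earlier counterexamples known to us rely on arithmetic structure of the sampling set \cite{AW,GL1,CLS}. Density of the ambiguous signals was proved in \cite{ABW} for the Gaussian and equidistant lines.

\begin{remark}
The Fourier transform exchanges time and frequency, so Theorem~\ref{Main} also has a ptychographic form. There is a Schwartz probe $p$ with $|e^{\pi t^2}p(t)-1|<\varepsilon$ whose complete diffraction patterns fail to determine the object, for every set of scan positions with polynomially bounded counting function.
\end{remark}

The construction starts from the familiar fact that two distant bumps are almost a counterexample \cite{AG}. To remove the error, we add faint translates, or \emph{echoes}, to the window, and we add small distant pieces to the signals. The echoes carry these pieces back to the place of the error, with phases that depend on the row, so all rows can be corrected at once. Every unwanted interaction lands where only one of the two signals is present, and there it is harmless up to a far smaller error. Then we repeat. The resulting window is given by a Riesz product on the Fourier side, and the cancellation of an error by a product of two small perturbations is in the spirit of Nash's iteration \cite{Nash}.

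Section~\ref{sec:2} collects the tools. In Section~\ref{sec:3} we choose the positions of the echoes (Proposition~\ref{Echoes}), carry out one step of the iteration (Proposition~\ref{Step}), and then prove Theorems~\ref{Main} and~\ref{Sharp}.

\section{Preliminary}
\label{sec:2}

We use $\hat f(\xi)=\int f(t)e^{-2\pi\ii t\xi}dt$, $\cT_pf=f(\cdot-p)$ and $\tilde f(t)=\overline{f(-t)}$. The \emph{spectrum} of a bounded function is the support of its distributional Fourier transform. Integrable functions are identified with measures. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Three Classical Theorems}

\begin{mainthm}\cite[Chapter I, Theorem 25]{Levin}\label{Levin}
Let $\lambda>0$ be a non-integer, and let $V$ be the canonical product of genus $\lfloor\lambda\rfloor$ with zeros $k^{1/\lambda}$, $k\in\N$. Then $V$ has order $\lambda$ and finite type, and
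$$\lim_{t\to\infty}t^{-\lambda}\log|V(te^{\ii\theta})|=\frac{\pi\cos\lambda(\theta-\pi)}{\sin\pi\lambda}$$
uniformly for $\theta$ in compact subsets of $(0,2\pi)$.
\end{mainthm}

\begin{mainthm}\cite[Theorem 3]{Warren}\label{Warren}
Let $P_1,\dots,P_K$ be real polynomials of degree at most $D$ in $\ell\le K$ variables. At most $(4eDK/\ell)^\ell$ vectors in $\{-1,1\}^K$ have the form $(\operatorname{sgn}P_j(x))_{j\le K}$ with $x\in\R^\ell$.
\end{mainthm}

\begin{mainthm}\cite[Theorem 4.1.9]{Hormander}\label{Compact}
Let $(p_j)$ be a sequence of subharmonic functions on $\C$ that is locally uniformly bounded above and does not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $p$. Along it, $\limsup_j\sup_Kp_j\le\sup_Kp$ for every compact set $K$.
\end{mainthm}

\subsection{Regular Windows}

Moving the line of integration in the Fourier inversion formula and using the first condition of Definition~\ref{regular}, we see that a regular window satisfies
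\begin{equation}\label{timedecay}
|g_0(t)|\le Ce^{-c|t|^\rho}.
\end{equation}

\begin{lemma}\label{existence}
For all $a>0$ and $m>1$ there is an $(a,m)$-regular window with $\hat g_0>0$ on $\R$.
\end{lemma}
\begin{proof}
If $m$ is an even integer, take $\hat g_0(\zeta)=e^{-a\zeta^m}$. Otherwise apply Theorem~\ref{Levin} with $\lambda=m/2$. Since $\lambda>1/2$, there is $\alpha\in(0,\pi)$ such that $a'=-2\pi\cos(\lambda(\pi-\alpha))/\sin\pi\lambda$ is positive. The function $\Phi(\zeta)=V(e^{\ii\alpha}\zeta^2)V(e^{-\ii\alpha}\zeta^2)$ is even and positive on $\R$, and it has order $m$ and finite type. Its zeros lie on four non-real rays, so they avoid a strip around $\R$. Uniformly for small $|\theta|$,
$$\log|\Phi(te^{\ii\theta})|=-(a'\cos m\theta+o(1))t^m.$$
Outside a small double sector around $\R$ we have $|\zeta|\le C|\operatorname{Im}\zeta|$. Hence $\Phi$ satisfies both conditions of Definition~\ref{regular} with $a'$ in place of $a$, and a dilation finishes the proof.
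\end{proof}

From now on $g_0$ is a fixed $(a,m)$-regular window and $\phi=\tilde g_0$, which is also $(a,m)$-regular. For $r\ge1$ and a measure $\mu$, put
$$\omega_r(x)=\exp\sqrt{|x|/r},\qquad[\mu]_r=\int\omega_r^2\,d|\mu|.$$
Then $\omega_r(x+x')\le\omega_r(x)\omega_r(x')$ and $[\mu*\mu']_r\le[\mu]_r[\mu']_r$.

We use standard Gevrey cutoffs \cite[Section 1.3]{Hormander}. For each compact interval $I$ there is a real function $\theta_I$ that equals $1$ on $I$, vanishes at distance at least $1$ from $I$, and satisfies $|\theta_I^{(j)}|\le C^{j+1}j!^{3/2}$ with an absolute constant. It can be taken even if $I=-I$. If a function $\Theta$ is supported in an interval of length $\ell$ and $|\Theta^{(j)}|\le MC^jj!^{3/2}$ for all $j$, then integration by parts gives
\begin{equation}\label{gevrey}
|\hat\Theta(x)|\le C'M\ell\,e^{-c|x|^{2/3}}.
\end{equation}
Define $\psi$ by $\hat\psi=\theta_{\{0\}}$. This function is real, has integral $1$ and spectrum in $[-1,1]$, and decays as in \eqref{gevrey}.

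\begin{lemma}\label{multiplier}
For every compact interval $I\subset[-40T,40T]$ there are $\kappa_I^\pm\in L^1(\R)$ whose Fourier transforms equal $(\hat\phi)^{\pm1}$ on $I$ and which satisfy
$$\log[\kappa_I^+]_1\le-a\min_{\xi\in I}|\xi|^m+o(T^m),\qquad
\log[\kappa_I^-]_1\le a\max_{\xi\in I}|\xi|^m+o(T^m),$$
uniformly in $I$ as $T\to\infty$.
\end{lemma}
\begin{proof}
Let $\kappa_I^\pm$ be the inverse Fourier transform of $\theta_I\,(\hat\phi)^{\pm1}$. For $|\operatorname{Im}\zeta|\le\sigma$ and $|\operatorname{Re}\zeta|\le41T$ we have $\log|\hat\phi(\zeta)|=-a|\operatorname{Re}\zeta|^m+o(T^m)$. A bounded change of $\operatorname{Re}\zeta$ affects only the error term. Now apply Cauchy's estimates on discs of radius $\sigma$, the Leibniz rule, and \eqref{gevrey}.
\end{proof}

\subsection{Blocks of Rows and Aligned Pairs}

Rows may be extremely close to each other, so we handle neighboring rows together, in a norm that measures smoothness in $y$. Let $Z\subset\R$ be finite and nonempty. We regard $\C^Z$ as an algebra under coordinatewise operations, and we define
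$$\be(t)=(e^{2\pi\ii yt})_{y\in Z},\qquad
|\bc|_r=\inf\Big\{\int\omega_r\,d|\lambda|:\ \bc=\int\be(t)\,d\lambda(t)\Big\},$$
where $\lambda$ runs over complex measures. The vectors $\be(t)$ span $\C^Z$, and $|\cdot|_r$ is a norm with
$$\max_y|\bc_y|\le|\bc|_r,\qquad|\bc\bc'|_r\le|\bc|_r|\bc'|_r,\qquad|\bar\bc|_r=|\bc|_r,\qquad|\be(t)|_r\le\omega_r(t).$$
For continuous $F:\R\to\C^Z$ and a measure $\mu$, put
$$\|F\|_r=\sup_x\omega_r(x)|F(x)|_r,\qquad(\mu\star F)(x)=\int\be(t)F(x-t)\,d\mu(t).$$
All these norms decrease as $r$ increases. A scalar function is identified with a vector function having equal coordinates; its norm $\sup\omega_r|F|$ does not depend on $Z$. The spectrum of $F$ is the union of the spectra of its coordinates. The operation $\mu\,\star$ commutes with translations and with multiplication by constant vectors. Moreover $\mu\star(\mu'\star F)=(\mu*\mu')\star F$, and
\begin{equation}\label{star}
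\|\mu\star F\|_r\le[\mu]_r\|F\|_r,\qquad\widehat{(\mu\star F)_y}(\xi)=\hat\mu(\xi-y)\hat F_y(\xi).
\end{equation}
The connection with the STFT is the identity
\begin{equation}\label{stft}
(\tilde g\star f)_y(x)=e^{2\pi\ii xy}V_gf(x,y).
\end{equation}

It is standard that $u+\ii v$ and $u-\ii v$ have the same spectrogram at a point exactly when $V_gu\,\overline{V_gv}$ is real there (compare \cite[Lemma 3.8]{CLS}). We keep track of this condition through a factorization.

\begin{definition}
A pair $(F,H)$ of functions $\R\to\C^Z$ is \emph{$(\Omega,r,M)$-aligned} if $F=AG$ and $H=BG$, where $A,B:\R\to\R^Z$ and $G:\R\to\C^Z$ are continuous, have spectrum in $[-\Omega,\Omega]$, and satisfy $|A(x)|_r,|B(x)|_r,|G(x)|_r\le M$ for all $x$.
\end{definition}

For an aligned pair, $F\bar H$ is real. If $G$ is as in the definition and $M\ge1$, then $(G,0)$ and $(0,G)$ are aligned. The next lemma says that a sum of distant aligned pairs is almost aligned.

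\begin{lemma}\label{glue}
Let $n\ge2$, $r,M\ge1$ and $r'\ge n^4r$. Let $\cP\subset[-r',r']$ consist of $N$ points with mutual distances at least $n^4r$. For $p\in\cP$, let $(F_p,H_p)$ be an $(\Omega,r',M)$-aligned pair with
$$|F_p(x)|_{r'},\ |H_p(x)|_{r'}\le M/\omega_r(x).$$
Then there is an $(\Omega+1,r',CNM)$-aligned pair $(F,H)$ such that
$$\Big\|F-\sum_p\cT_pF_p\Big\|_{r'}+\Big\|H-\sum_p\cT_pH_p\Big\|_{r'}\le CN^2M^2e^{-n/2}.$$
The constant $C$ is absolute.
\end{lemma}
\begin{proof}
Let $R=n^2r$ and $\chi=\mathbf 1_{[-R,R]}*\psi$. This function is real, has spectrum in $[-1,1]$, and satisfies
$$|\chi(x)|\le C/\omega_R(x),\qquad|1-\chi(x)^2|\le Ce^{-\sqrt{(R-|x|)_+}}.$$
Write $F_p=A_pG_p$ and $H_p=B_pG_p$. Set $A=\sum_p\cT_p(\chi A_p)$, and define $B$ and $G$ in the same way. Then $(F,H)=(AG,BG)$ is aligned with the stated parameters, and
$$F-\sum_p\cT_pF_p=\sum_p\cT_p\big((\chi^2-1)F_p\big)+\sum_{p\ne q}\cT_p(\chi A_p)\,\cT_q(\chi G_q).$$
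Since $|p|\le r'$ and $r'\ge4R$, we have $\omega_{r'}(x)\le e\,\omega_R(x-p)^{1/2}\le e\,\omega_r(x-p)^{1/2}$. So each term of the first sum has norm at most
$$CM\sup_x\exp\Big(-\sqrt{(R-|x|)_+}-\tfrac12\sqrt{|x|/r}\Big)\le CMe^{-\frac12\sqrt{R/r}}=CMe^{-n/2}.$$
Each term of the second sum has norm at most $CM^2\omega_R(p-q)^{-1/2}\le CM^2e^{-n/2}$. The estimate for $H$ is identical.
\end{proof}

\subsection{Exponential Sums}

An \emph{$n$-term sum} is a function $E(t)=\sum_{y\in Z}a_ye^{2\pi\ii yt}$ with $Z\subset[-n,n]$ and $\#Z\le n$. The following inequality needs no gap between the frequencies. Its proof uses a polynomial of the kind introduced by Hal\'asz \cite{Halasz}. Inequalities of this type were applied to random sampling by Chen, Kane, Price and Song \cite{CKPS}.

\begin{lemma}\label{turan}
There is an absolute constant $C_0$ such that, for $n\ge2$, every $n$-term sum satisfies
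$$|E(t)|\le C_0n\max_{1\le j\le n^2}|E(t+jd)|\qquad(t,d\in\R).$$
\end{lemma}
\begin{proof}
The trigonometric polynomial $\Phi(x)=1-\big(\frac{\sin\pi nx}{n\sin\pi x}\big)^2$ has degree $n-1$, takes values in $[0,1]$, and vanishes at $0$. We have $\Phi(x)\ge c(nx)^2$ for $|x|\le1/n$, and $\Phi(x)\ge1-(2nx)^{-2}$ for $1/n\le|x|\le1/2$. Hence $\int_{-1/2}^{1/2}\log\Phi\ge-C/n$. By the Fej\'er--Riesz theorem, $\Phi(x)=|q(e^{2\pi\ii x})|^2$ for a polynomial $q$ of degree less than $n$ without zeros in the open unit disc. Thus $q(1)=0$ and $|q(0)|\ge e^{-C/n}$. The polynomial
$$\sum_jp_jz^j=\prod_{y\in Z}\frac{q(ze^{-2\pi\ii yd})}{q(0)}$$
has degree at most $n^2$, is bounded by $C$ on the unit circle, and vanishes at each $e^{2\pi\ii yd}$. Therefore $\sum_jp_jE(t+jd)=0$. Here $p_0=1$, and $\sum_{j\ge1}|p_j|\le Cn$ by Parseval's identity and the Cauchy--Schwarz inequality.
\end{proof}

\section{Main Result}
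\label{sec:3}

We begin with the positions of the echoes. They must satisfy no short additive relations, and they must form sampling sets for all $n$-term sums. A random choice does both. The combination of random points with Theorem~\ref{Warren} is also used in \cite{DGLT}, there to construct uniqueness sets.

\begin{proposition}\label{Echoes}
Let $n$ be a sufficiently large integer, let $r$ be an integer with $n\le r\le e^n$, and put $J=n^7$. Split $\{1,\dots,4J\}$ into four sets $\cJ_1,\dots,\cJ_4$ of size $J$. There are points $s_0=0,s_1,\dots,s_{4J}$ in $[-n^{47}r,n^{47}r]$ with the following properties.
\begin{enumerate}
\item The numbers $s_i-s_j+s_l$ and $s_{i'}-s_{j'}+s_{l'}$ differ by at least $n^4r$, unless $\{i,l,j'\}=\{i',l',j\}$ as multisets.
\item For every $n$-term sum $E$, all $0\le i\le4J$, $1\le q\le4$ and $t\in\R$,
$$|E(s_i+t)|\le Cn\,\omega_r(t)\max_{j\in\cJ_q}|E(s_j)|,$$
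where $C$ is absolute.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $N=n^{47}r$, $\mathbb L=\frac1{4n}\Z$ and $\Gamma=\mathbb L\cap[-N,N]$. Then $K=\#\Gamma=8nN+1\le e^{2n}$. Choose $s_1,\dots,s_{4J}$ independently and uniformly in $\Gamma$.

If the multisets in (1) differ, then the difference in question is a nontrivial integer combination of $s_0,\dots,s_{4J}$ whose coefficients sum to zero. So it involves some $s_i$ with $i\ge1$. Conditioning on the other points, we see that its modulus is below $n^4r$ with probability at most $(8n^5r+1)/K\le2n^{-43}$. There are at most $(5n^7)^6$ choices of indices. Hence (1) fails with probability $O(1/n)$.

For an $n$-term sum $E$, let $\Gamma_E=\{t\in\Gamma:|E(t)|>1\}$. We count these sets. Write $E(k/4n)=\sum_{l=1}^na_lz_l^k$ with $|z_l|=1$, and read $z_l^k$ as $\bar z_l^{\,|k|}$ when $k<0$. For $k/4n\in\Gamma$, the number $|E(k/4n)|^2-1$ is then a real polynomial of degree at most $K+1$ in the $4n$ real and imaginary parts of the $a_l$ and $z_l$. Multiplying $E$ by a number slightly below $1$ makes all these values nonzero and preserves $\Gamma_E$. By Theorem~\ref{Warren}, there are at most $K^{8n}\le e^{16n^2}$ sets $\Gamma_E$. Consequently, with probability at least $1-4e^{16n^2-n^3/5}$,
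\begin{equation}\label{hit}
\text{every $\Gamma_E$ with $\#\Gamma_E\ge K/(5n^4)$ meets $\{s_j:j\in\cJ_q\}$ for each $q$.}
\end{equation}
Fix points for which (1) and \eqref{hit} hold.

We claim that
\begin{equation}\label{norming}
|E(t_0)|\le2C_0n\max_{j\in\cJ_q}|E(s_j)|\qquad\text{if }t_0\in\mathbb L,\ |t_0|\le N+\frac N{2n^2}.
\end{equation}
We may assume that $|E(t_0)|=2C_0n$. There are at least $2N/n$ steps $d\in\mathbb L$ with $N/(2n^2)\le|d|\le N/n^2$ and with sign opposite to that of $t_0$ (fix either sign if $t_0=0$). For each of them, the points $t_0+jd$, $1\le j\le n^2$, lie in $\Gamma$, and by Lemma~\ref{turan} one of them lies in $\Gamma_E$. A given point arises from at most $n^2$ steps. Thus $\#\Gamma_E\ge2N/n^3\ge K/(5n^4)$, and \eqref{norming} follows from \eqref{hit}.

Now let $Q=\max_{t\in\mathbb L}|E(s_i+t)|/\omega_r(t)$. Suppose that $Q>0$ is attained at a point $t_1$ with $|t_1|>N/(2n^2)$. Apply Lemma~\ref{turan} at $s_i+t_1$, with a step $d\in\mathbb L$ of sign opposite to $t_1$ and $|t_1|/(2n^2)\le|d|\le|t_1|/n^2$. This gives
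$$\omega_r(t_1)\le C_0n\,\omega_r\big((1-\tfrac1{2n^2})t_1\big),\qquad\text{so that}\quad\sqrt{|t_1|/r}\le4n^2\log(C_0n).$$
This is impossible for large $n$. Therefore \eqref{norming} yields $Q\le2C_0n\max_{j\in\cJ_q}|E(s_j)|$.

Finally, define $\psi_1$ by $\hat\psi_1(\xi)=\theta_{[-1,1]}(4\xi)$. The frequencies of $E$ lie in $[-n,n]$, so Poisson summation gives
$$E(s_i+t)=\sum_{k\in\Z}\psi_1(4nt-k)\,E(s_i+k/4n).$$
By \eqref{gevrey}, this is at most $CQ\,\omega_r(t)$ in modulus, which proves (2).
\end{proof}

By duality, a single family of scalar functions can deliver different corrections to different rows.

\begin{lemma}\label{deliver}
Let $n,r$ and $(s_j)$ be as in Proposition~\ref{Echoes}. Let $Z_\ell\subset[-n,n]$ be nonempty sets of diameter at most $2$, with at most $n$ points in total, whose convex hulls have mutual distances at least $1/n$. Let $\Phi_\ell:\R\to\C^{Z_\ell}$ have spectrum in $[-\Omega,\Omega]$ and satisfy $\|\Phi_\ell\|_r\le M$. Then for all $i$ and $q$ there are scalar functions $b_j$, $j\in\cJ_q$, with spectrum in $[-\Omega,\Omega]$ and $\|b_j\|_r\le Cn^3M$, such that
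$$\sum_{j\in\cJ_q}\be(s_j)\,b_j=\be(s_i)\,\Phi_\ell\qquad\text{on every }Z_\ell.$$
\end{lemma}
\begin{proof}
Let $Z=\bigcup_\ell Z_\ell$, and let $\Phi:\R\to\C^Z$ have the components $\Phi_\ell$. If $I$ is the convex hull of $Z_\ell$, then $\Theta(y)=\theta_{nI}(ny)$ equals $1$ on $Z_\ell$ and $0$ on $Z\setminus Z_\ell$. Since $r\ge n$, \eqref{gevrey} gives $\int\omega_r|\hat\Theta|\le Cn$. Convolving representing measures with $\hat\Theta$ and summing over $\ell$, we obtain $\|\Phi\|_r\le Cn^2M$.

Let $\bc=\int\be\,d\lambda\in\C^Z$ and $E(t)=\sum_{y\in Z}a_ye^{2\pi\ii yt}$. Then $\sum_ya_ye^{2\pi\ii ys_i}\bc_y=\int E(s_i+t)\,d\lambda(t)$, so Proposition~\ref{Echoes}(2) gives
$$\Big|\sum_ya_ye^{2\pi\ii ys_i}\bc_y\Big|\le Cn\,|\bc|_r\max_{j\in\cJ_q}|E(s_j)|.$$
By the Hahn--Banach theorem, the system $\sum_{j\in\cJ_q}\be(s_j)b_j=\be(s_i)\bc$ has a solution with $\sum_j|b_j|\le Cn|\bc|_r$. Its solution of least $\ell^2$ norm depends linearly on $\bc$ and satisfies $\max_j|b_j|\le Cn|\bc|_r$. Apply this linear map to $\bc=\Phi(x)$ for each $x$. Linearity preserves the condition on the spectrum.
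\end{proof}

We can now define the window. For $k\ge1$ put
$$T_k=6^k,\qquad L_k=aT_k^m,\qquad n_k=\big\lceil e^{T_k+\vartheta(72T_k)}\big\rceil,\qquad r_k=n_k\prod_{j<k}n_j^{60}.$$
Since $m>1$ and $\vartheta(T)=o(T^m)$, these numbers satisfy
\begin{equation}\label{scales}
r_{k+1}\ge n_k^{60}r_k,\qquad\log n_k\le\log r_{k+1}=o(L_k),\qquad L_{k+1}^2=o(n_k).
\end{equation}
Fix $k_*$ so large that Proposition~\ref{Echoes} applies to $(n_k,r_k)$ for all $k\ge k_*$, and that $\sum_{k\ge k_*}4n_k^7e^{-L_k}<\varepsilon/10$. Let $s_i^{(k)}$ be the points it provides, and define
$$\nu_k=\delta_0+e^{-L_k}\sum_{i=1}^{4n_k^7}\delta_{s_i^{(k)}},\qquad\mu_k=\nu_{k_*}*\dots*\nu_{k-1},\qquad w_k=\mu_k*\phi.$$
The measures $\mu_k$ increase to a discrete measure $\mu$, and $\mu-\delta_0$ is positive with mass less than $\varepsilon$. By \eqref{scales}, for every $N$,
$$\int(1+|t|)^Nd\mu\le\prod_{k\ge k_*}\big(1+4n_k^7e^{-L_k}(1+r_{k+1})^N\big)<\infty.$$
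Hence
\begin{equation}\label{defg}
w=\mu*\phi,\qquad g=\tilde w
\end{equation}
are Schwartz functions, and $g$ has the form \eqref{window}.

If $k>k_*$ and $r\ge n_{k-1}^{47}r_{k-1}$, then $\sum_{k_*\le j<k}[\nu_j-\delta_0]_r\le e^2\varepsilon/10<1/2$. Inverting each factor by a Neumann series, we see that $\mu_k$ has a convolution inverse and that
\begin{equation}\label{inverse}
[\mu_k]_r\le2,\qquad[\mu_k^{-1}]_r\le2,\qquad[w_k]_r\le2[\phi]_1<\infty.
\end{equation}

Next, fix a set $Y$ with $N_Y(T)=O(e^{\vartheta(T)})$. For $\ell\in\Z$, let $p_\ell$ be the midpoint of a longest component of $(\ell,\ell+1)\setminus Y$. We partition $Y$ into the \emph{blocks}
$$Z_\ell=Y\cap(p_{\ell-1},p_\ell)\subset(\ell-1,\ell+1),$$
and we ignore the empty ones. For large $k$ we have $N_Y(72T_k)+1\le n_k$. Hence the blocks with $|\ell|\le36T_k$ satisfy the hypotheses of Lemma~\ref{deliver} with $n=n_k$.

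We call a pair $(u,v)$ of scalar functions \emph{$k$-admissible} if the following two conditions hold.
\begin{itemize}
\item Both functions have spectrum in $[-T_k,T_k]$, and $\|u\|_{r_k},\|v\|_{r_k}\le k$.
\item On every block $Z_\ell$ with $|\ell|\le6T_k$ there is a $(T_k,r_k,e^{L_k})$-aligned pair $(F,H)$ with
$$\|F-w_k\star u\|_{r_k}\le e^{-L_k^2},\qquad\|H-w_k\star v\|_{r_k}\le e^{-L_k^2}.$$
\end{itemize}

\begin{proposition}\label{Step}
Let $k$ be sufficiently large, depending only on $g_0,\varepsilon,\vartheta$ and $Y$. For every $k$-admissible pair $(u,v)$ there is a $(k+1)$-admissible pair $(u',v')$ with
$$\|u'-u\|_{r_{k+1}}\le e^{-L_k/2},\qquad\|v'-v\|_{r_{k+1}}\le e^{-L_k/2}.$$
\end{proposition}
\begin{proof}
We drop the index $k$ from $T,L,n,r,s_i$, and we write $r'=r_{k+1}$ and $J=n^7$. Thus $\nu_k=\sum_{i=0}^{4J}c_i\delta_{s_i}$, where $c_0=1$ and $c_i=e^{-L}$ for $i\ge1$.

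\smallskip\noindent\emph{Step 1: a correction for each block.}
We show that on every block $Z_\ell$ with $|\ell|\le36T$ there are functions $u_\ell^*,v_\ell^*:\R\to\C^{Z_\ell}$ with spectrum in $[-5T,5T]$ such that
\begin{equation}\label{local}
\begin{gathered}
\|u_\ell^*\|_r,\ \|v_\ell^*\|_r\le e^{-2L},\\
\big(w_k\star(u+u_\ell^*),\,w_k\star(v+v_\ell^*)\big)\ \text{is $(5T,r,e^L)$-aligned.}
\end{gathered}
\end{equation}

Suppose first that $|\ell|\le6T$, and let $(F,H)$ be the pair given by admissibility. The error $E=F-w_k\star u$ has spectrum in $[-2T,2T]$. Put $I=[-9T,9T]$ and $u_\ell^*=(\mu_k^{-1}*\kappa_I^-)\star E$. By \eqref{star} we have $w_k\star u_\ell^*=E$. Lemma~\ref{multiplier} and \eqref{inverse} give $\|u_\ell^*\|_r\le e^{CL-L^2}\le e^{-2L}$. Define $v_\ell^*$ in the same way from $H$.

Now suppose that $6T<\ell\le36T$. Here we reflect the spectrum towards the block, where the window is much larger. Let $U=w_k\star u$ and $I=[-T-\ell-1,\,T-\ell+1]$. By \eqref{star} we have $U=(\mu_k*\kappa_I^+)\star u$, and so
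$$\|U\|_r\le\exp\big(-a(\ell-T)^m+o(L)\big).$$
Put $G(x)=e^{4\pi\ii Tx}$ and $E=G^2\bar U$. Then $\|E\|_r=\|U\|_r$, the spectrum of $E$ lies in $[3T,5T]$, and
$$U+E=2\operatorname{Re}(\bar GU)\,G.$$
The real factor has spectrum in $[-3T,3T]$ and norm at most $1$. With $I'=[3T-\ell-1,\,5T-\ell+1]$, the function $u_\ell^*=(\mu_k^{-1}*\kappa_{I'}^-)\star E$ satisfies $w_k\star u_\ell^*=E$ and
$$\|u_\ell^*\|_r\le\exp\big(a(\ell-3T)^m-a(\ell-T)^m+o(L)\big)\le\exp\big(-2^mL+o(L)\big)\le e^{-2L}.$$
We used $(\ell-T)^m\ge(\ell-3T)^m+(2T)^m$ and $m>1$. Treating $v$ with the same $G$ gives \eqref{local}. For $-36T\le\ell<-6T$, replace $G$ by $\bar G$ and argue symmetrically.

\smallskip\noindent\emph{Step 2: one pair of signals for all blocks.}
For $0\le i\le4J$, choose $\cJ(i)\in\{\cJ_1,\cJ_2\}$ and $\cJ'(i)\in\{\cJ_3,\cJ_4\}$ not containing $i$. Apply Lemma~\ref{deliver} to $\Phi_\ell=c_ie^Lu_\ell^*$ and to $\Phi_\ell=c_ie^Lv_\ell^*$. We obtain scalar functions $b_{ij},b'_{ij}$ with spectrum in $[-5T,5T]$ and $\|b_{ij}\|_r,\|b'_{ij}\|_r\le Cn^3e^{-L}$, such that
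\begin{equation}\label{system}
\sum_{j\in\cJ(i)}c_j\be(s_j)b_{ij}=c_i\be(s_i)u_\ell^*,\qquad
\sum_{j\in\cJ'(i)}c_j\be(s_j)b'_{ij}=c_i\be(s_i)v_\ell^*
\end{equation}
on every block with $|\ell|\le36T$. Define
$$u'=u+\sum_{i=0}^{4J}\sum_{j\in\cJ(i)}\cT_{s_i-s_j}b_{ij},\qquad
v'=v+\sum_{i=0}^{4J}\sum_{j\in\cJ'(i)}\cT_{s_i-s_j}b'_{ij}.$$
Since $|s_i-s_j|\le r'$, both increments have $\|\cdot\|_{r'}$-norm at most $Cn^{17}e^{-L}$, which is below $e^{-L/2}$ by \eqref{scales}. In particular, $(u',v')$ satisfies the first condition of $(k+1)$-admissibility.

\smallskip\noindent\emph{Step 3: the remaining terms are separated.}
Fix a block with $|\ell|\le36T=6T_{k+1}$. Expand $\nu_k\star u'=\sum_lc_l\be(s_l)\cT_{s_l}u'$, and collect the terms with $l=j$ by means of \eqref{system}. This gives
\begin{equation}\label{expand}
\nu_k\star u'=\sum_ic_i\be(s_i)\cT_{s_i}(u+u_\ell^*)
+\sum_i\sum_{j\in\cJ(i)}\sum_{l\ne j}c_l\be(s_l)\cT_{s_i-s_j+s_l}b_{ij}.
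\end{equation}
The same formula holds for $v'$, with $v+v_\ell^*$, $\cJ'(i)$ and $b'_{ij}$. Let $\cP_0=\{s_0,\dots,s_{4J}\}$, and let $\cP_u$ and $\cP_v$ be the sets of positions $s_i-s_j+s_l$ in the two triple sums.

In these sums $j\ge1$ and $j\notin\{i,l\}$. Hence an identity of multisets $\{i,l,j'\}=\{i',l',j\}$ forces $j'=j$ and $\{i',l'\}=\{i,l\}$. Now $j\in\cJ_1\cup\cJ_2$ for $\cP_u$, and $j\in\cJ_3\cup\cJ_4$ for $\cP_v$, while the points of $\cP_0$ have the form $s_{i'}-s_0+s_0$. By Proposition~\ref{Echoes}(1), the three sets are therefore disjoint, and distinct points of their union $\cP$ are at least $n^4r$ apart. Each point of $\cP_u\cup\cP_v$ comes from at most two terms. Also $\cP\subset[-r',r']$ and $\#\cP\le n^{22}$.

Applying $w_k\,\star$ to \eqref{expand} and to its analogue for $v'$, we find
$$(w_{k+1}\star u',\,w_{k+1}\star v')=\sum_{p\in\cP}(\cT_pF_p,\,\cT_pH_p).$$
For $p=s_i$, the pair $(F_p,H_p)$ is $c_i\be(s_i)$ times the aligned pair in \eqref{local}, and this multiplier can be absorbed into the common factor $G$. For $p\in\cP_u$ we have $H_p=0$, and for $p\in\cP_v$ we have $F_p=0$. Since $|\be(s_i)|_{r'}\le e$, it follows from \eqref{star} and \eqref{inverse} that all these pairs satisfy the hypotheses of Lemma~\ref{glue} with $\Omega=5T$ and $M=e^{L+1}$. That lemma provides a $(5T+1,r',Cn^{22}e^L)$-aligned pair within $Cn^{44}e^{2L-n/2}$ of the sum. By \eqref{scales}, for large $k$,
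$$5T+1\le T_{k+1},\qquad Cn^{22}e^L\le e^{L_{k+1}},\qquad Cn^{44}e^{2L-n/2}\le e^{-L_{k+1}^2}.$$
Thus $(u',v')$ is $(k+1)$-admissible.
\end{proof}

With these preparations we prove Theorem~\ref{Main}.

\begin{proof}
Let $g$ be the window \eqref{defg}; it does not depend on $Y$. Let $f_0\ne0$ be a finite linear combination of time-frequency shifts of $\psi$. Such functions are dense in $L^2(\R)$. For a large integer $k_0$, put
$$u_{k_0}=f_0,\qquad v_{k_0}=\cT_{r_{k_0}}\psi.$$
On each block, apply Lemma~\ref{glue} to the pairs $(w_{k_0}\star f_0,0)$ and $(0,w_{k_0}\star\psi)$, with
$$\cP=\{0,r_{k_0}\},\qquad n=n_{k_0-1},\qquad r=n^{47}r_{k_0-1},\qquad r'=r_{k_0}.$$
By \eqref{star} and \eqref{inverse}, the parameters $\Omega$ and $M$ can be chosen independently of $k_0$ and of the block. The error is $O(e^{-n/2})$, so \eqref{scales} shows that $(u_{k_0},v_{k_0})$ is $k_0$-admissible when $k_0$ is large.

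Proposition~\ref{Step} now yields $k$-admissible pairs $(u_k,v_k)$ for all $k\ge k_0$. The increments $u_{k+1}-u_k$ and $v_{k+1}-v_k$ have spectrum in $[-T_{k+1},T_{k+1}]$ and are bounded by $e^{-L_k/2}/\omega_{r_{k+1}}$. By \eqref{scales}, $\sum_kr_{k+1}^Ne^{-L_k/2}<\infty$ for every $N$. Hence $u_k\to u$ and $v_k\to v$ in $L^1\cap L^\infty$, and the limits decay faster than any power. For large $|\xi|$,
$$|\hat u(\xi)|+|\hat v(\xi)|\le C\sum_{k:\,T_{k+1}\ge|\xi|}r_{k+1}e^{-L_k/2}\le Ce^{-c|\xi|^m}.$$
A function that decays faster than any power, together with its Fourier transform, is a Schwartz function. So $u,v\in\cE_m$.

Fix $x\in\R$ and $y\in Y$. For large $k$, the numbers $(w_k\star u_k)_y(x)$ and $(w_k\star v_k)_y(x)$ are within $e^{-L_k^2}$ of two numbers $F_y(x)$ and $H_y(x)$ for which $F_y(x)\overline{H_y(x)}$ is real. Since $w_k\to w$ in $L^1$, we may pass to the limit, and \eqref{stft} gives
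$$V_gu(x,y)\,\overline{V_gv(x,y)}\in\R.$$
Therefore, for every $\delta>0$, the signals $f=u+\ii\delta v$ and $h=u-\ii\delta v$ have the same spectrogram on $\R\times Y$.

As $k_0\to\infty$, both $u-u_{k_0}$ and $v-v_{k_0}$ tend to $0$ in $L^2$, and $\langle u_{k_0},v_{k_0}\rangle\to0$. Hence $u$ and $v$ are linearly independent for large $k_0$, and so are $f$ and $h$. Taking $k_0$ large and $\delta$ small makes $f$ as close to $f_0$ as we wish.
\end{proof}

It remains to prove Theorem~\ref{Sharp}.

\begin{proof}
In both parts $w=\tilde g$ is a Schwartz function, $\hat w$ has no real zeros, and $\log|\hat w(\xi)|=-(a+o(1))|\xi|^m$. Let $Y=\{\pm\tau_2(\log k)^\beta:k\in\N\}$, and suppose that $|V_gf|=|V_gh|$ on $\Lambda_\beta$.

\smallskip\noindent\emph{From the grid to its rows.}
We count zeros as in \cite{GL2,GO}. Fix $y\in Y$. By \eqref{stft}, $|V_gf(x,y)|=|W_f(x)|$, where
$$W_f(z)=\int\hat f(\xi)\hat w(\xi-y)e^{2\pi\ii z\xi}d\xi.$$
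For every $a'<a$, the function $\hat f(\xi)\hat w(\xi-y)e^{a'|\xi|^m}$ is integrable. Hence $W_f$ is entire, and $\log|W_f(z)|\le(b+o(1))|z|^\rho$ with $b=\rho^{-1}(2\pi)^\rho(am)^{-1/(m-1)}$. The entire function $W_f(z)\overline{W_f(\bar z)}-W_h(z)\overline{W_h(\bar z)}$ vanishes at the points $\pm\tau_1n^{1/\rho}$. If it were not identically zero, Jensen's formula would give $2/(\rho\tau_1^\rho)\le2b$, that is, $\tau_1\ge(am)^{1/m}/(2\pi)$. So the two spectrograms agree on $\R\times Y$.

\smallskip\noindent\emph{Reduction to a convolution equation.}
Fix $s\in\R$ and put
$$K(\xi)=\hat f(\xi)\overline{\hat f(\xi-s)}-\hat h(\xi)\overline{\hat h(\xi-s)},\qquad
Q(\xi)=\hat w(-\xi)\overline{\hat w(-\xi-s)}.$$
Then $K\in L^1(\R)$, and $S=K*Q$ has bounded derivatives of all orders. The number $S(y)$ is the Fourier transform of $|V_gf(\cdot,y)|^2-|V_gh(\cdot,y)|^2$ at $s$, so $S$ vanishes on $Y$.

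Since $\beta\le1/m$, the gaps of $Y$ near and beyond a point $y$ have length at most $Ce^{-c|y|^m}$. Apply the remainder formula for Lagrange interpolation at $j$ consecutive points of $Y$ to the real and imaginary parts of $S$. This gives $|S(y)|\le C_je^{-cj|y|^m}$ for every $j$. Hence $\hat S$ is entire and
\begin{equation}\label{minimal}
\log|\hat S(z)|\le o(|z|^\rho)\qquad(|z|\to\infty).
\end{equation}
It suffices to prove that $S=0$. Indeed, $\hat S=\hat K\hat Q$ on $\R$, and $\hat Q$ is a nonzero entire function, so $S=0$ implies $K=0$. If this holds for every $s$, then $\hat f(\xi)\overline{\hat f(\xi')}=\hat h(\xi)\overline{\hat h(\xi')}$ almost everywhere, and $f$ and $h$ differ by a unimodular constant.

\smallskip\noindent\emph{Proof of (1).}
We use the long gaps between the echoes. By \eqref{timedecay} and \eqref{defg}, for real $x$,
$$|\hat Q(x)|\le\int|w(t)||w(t-x)|\,dt\le C\iint e^{-c|x-t+t'|^\rho}d\mu(t)\,d\mu(t').$$
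Every atom of $\mu$ is a finite sum $\sum_js^{(j)}_{i_j}$. If the indices of two such sums agree for all $j\ge k$, then the sums differ by at most $\sum_{j<k}2n_j^{47}r_j\le r_k$. Otherwise, let $l\ge k$ be the last level at which the indices differ. By Proposition~\ref{Echoes}(1), the sums then differ by at least $n_l^4r_l-r_l\ge5r_k$. It follows that
$$|\hat S(x)|\le\|K\|_{L^1}|\hat Q(x)|\le Ce^{-cr_k^\rho}\qquad(2r_k\le x\le4r_k).$$
Consider the disc $|z|<8r_k$ slit along $[2r_k,4r_k]$. By scaling, the harmonic measure of the slit is bounded below on $|z|\le r_k$ by an absolute positive constant. The two-constants theorem and \eqref{minimal} give $\log|\hat S(z)|\le-cr_k^\rho+o(r_k^\rho)$ for $|z|\le r_k$. Letting $k\to\infty$, we conclude that $S=0$.

\smallskip\noindent\emph{Proof of (2).}
Now $f,h\in\cE_m$. So $\hat K$ and $\hat Q$ are both entire and bounded by $Ce^{C|\operatorname{Im}z|^\rho}$. The hypothesis on $g$ gives $|\arg\hat w|\le\pi/6$, and hence $\operatorname{Re}Q(\xi)\ge|Q(\xi)|/2\ge ce^{-3a|\xi|^m}$. Therefore
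\begin{equation}\label{growth}
|\hat Q(\ii R)|\ge\int\operatorname{Re}Q(\xi)\,e^{2\pi R\xi}d\xi\ge e^{cR^\rho}\qquad\text{for large }R.
\end{equation}
Suppose that $\hat S(z_0)\ne0$ for some $z_0$. Consider the subharmonic functions
$$p_R(z)=R^{-\rho}\log|\hat K(Rz)|,\qquad q_R(z)=R^{-\rho}\log|\hat Q(Rz)|.$$
Their values at $z_0/R$ tend to $0$. By Theorem~\ref{Compact}, along some sequence $R\to\infty$ they converge to subharmonic functions $p,q\le C|\operatorname{Im}z|^\rho$. The last assertion of that theorem, applied to small discs around $0$, shows that $p(0),q(0)\ge0$. Applied to $\{\ii\}$ together with \eqref{growth}, it shows that $q(\ii)>0$.

By \eqref{minimal} we have $p+q\le0$, so $p+q=0$ by the maximum principle. Thus $q$ is harmonic and $|q(z)|\le C|\operatorname{Im}z|^\rho$. Since $\rho>1$, both $q$ and its gradient vanish on $\R$. This forces $q=0$, which contradicts $q(\ii)>0$. Hence $S=0$.
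\end{proof}

\begin{remark}
Two questions are left open. We do not know whether part (2) of Theorem~\ref{Sharp} holds for all signals in $L^2(\R)$. Also, the window \eqref{defg} decays faster than every power of $t$, but not exponentially, so our results do not decide whether power grids can fail for every $\tau_1,\tau_2$ when the window also decays exponentially in time.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ABW} R. Alaifari, F. Bartolucci, M. Wellershoff, Uncovering the limits of uniqueness in sampled Gabor phase retrieval: A dense set of counterexamples in $L^2(\R)$. arXiv:2307.03940.

\bibitem{AG} R. Alaifari, P. Grohs, Gabor phase retrieval is severely ill-posed. Appl. Comput. Harmon. Anal. \textbf{50} (2021), 401--419.

\bibitem{AW} R. Alaifari, M. Wellershoff, Phase retrieval from sampled Gabor transform magnitudes: Counterexamples. arXiv:2010.01078.

\bibitem{CLS} T. Chen, H. Lu, W. Sun, Sampling density for Gabor phase retrieval. arXiv:2511.13500.

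\bibitem{CKPS} X. Chen, D. M. Kane, E. Price, Z. Song, Fourier-sparse interpolation without a frequency gap. In: Proc. 57th IEEE Symposium on Foundations of Computer Science (2016).

\bibitem{DGLT} J. de Dios Pont, J. Greilhuber, L. Liehr, M. A. Taylor, Phase retrieval from a uniformly discrete point set. arXiv:2609.28341.

\bibitem{DJLT} J. de Dios Pont, P. Jaming, L. Liehr, M. A. Taylor, Prescribed holes in the time frequency plane and ptychographic phase retrieval. arXiv:2611.40713.

\bibitem{GL1} P. Grohs, L. Liehr, On foundational discretization barriers in STFT phase retrieval. arXiv:2111.02227.

\bibitem{GL2} P. Grohs, L. Liehr, Phaseless sampling on square-root lattices. arXiv:2209.11127.

\bibitem{GLR} P. Grohs, L. Liehr, M. Rathmair, Phase retrieval in Fock space and perturbation of Liouville sets. arXiv:2308.00385.

\bibitem{GO} S. Guan, K. A. Okoudjou, On the injectivity of STFT phase retrieval with super-exponential decaying window function. arXiv:2511.15894.

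\bibitem{Halasz} G. Hal\'asz, On the first and second main theorem in Tur\'an's theory of power sums. In: Studies in Pure Mathematics, Birkh\"auser, Basel (1983), 259--269.

\bibitem{Hormander} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, 2nd edn. Springer, Berlin (1990).

\bibitem{Levin} B. Ya. Levin, Distribution of Zeros of Entire Functions. American Mathematical Society, Providence (1964).

\bibitem{Nash} J. Nash, $C^1$ isometric imbeddings. Ann. of Math. \textbf{60} (1954), 383--396.

\bibitem{Warren} H. E. Warren, Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. \textbf{133} (1968), 167--178.

\bibitem{W} M. Wellershoff, Phase retrieval of entire functions and its implications for Gabor phase retrieval. arXiv:2202.03733.

\end{thebibliography}

\end{document}
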